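\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\ind}{\mathds{1}}
\newcommand{\defn}{\coloneqq}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\etr}{\varepsilon_{\mathsf{train}}}
\newcommand{\mask}{\mathsf{M}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Corr}{\mathsf{Corr}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\rate}{\mathsf{rate}}
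\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\title{Confidence-Based Decoding is Exact and Minimax Optimal\\ for Diffusion Language Models under Random Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence-based decoding accelerates diffusion language models (DLMs) by unmasking many tokens at once when the model is sure of them. For a distribution of entropy $H$ on sequences of length $L$, \citet{cai2026} proved that an entropy sum-based strategy reaches KL error $\veps$ in $O((1+H/\veps)\log L)$ expected iterations. In this work, we remove the error altogether and make the logarithm additive. Our strategy unmasks most likely tokens up to a random threshold and then draws one token from a corrected distribution. It uses one forward pass per iteration, never remasks, and needs no tuning. Under the same assumption of an optimal mask predictor, it samples \emph{exactly} in at most $4H+2\log L+1$ expected iterations. A refinement of this bound is minimax optimal among exact unmasking decoders, up to an absolute constant, for all $H$ and $L$. In contrast, any decoder that selects positions and then samples them independently from their marginals needs order $\min\{L,H/(\veps\log(1/\veps))\}$ iterations. Finally, a variant of our strategy tolerates an arbitrary learned predictor, with total variation error of the order of the square root of its excess training loss.
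\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion language models (DLMs) based on masking \citep{austin2021,sahoo2024,shi2024,nie2025} generate text by filling in a sequence of $L$ blanks. A single forward pass of a \emph{mask predictor} returns the conditional marginal of every masked token, so several tokens can be written per pass. These marginals do not determine the joint law of the tokens. Writing tokens in parallel therefore tends to bias the output, and the decoding strategy decides how much accuracy is exchanged for speed.

\paragraph{Guarantees for parallel decoding.}
This exchange has been quantified for two families of strategies.
\begin{itemize}
\item \textbf{Uniform strategies} unmask randomly chosen positions according to a schedule that ignores the generated values. Suitable schedules reach Kullback--Leibler (KL) error $\veps$ in $\wt O(1+\min\{\mathsf{TC},\mathsf{DTC}\}/\veps)$ iterations \citep{chen2026,zhao2026}. Here $\mathsf{TC}$ and $\mathsf{DTC}$ are the total correlation and the dual total correlation of the data $X_0$. The latter is at most the entropy $H(X_0)$.
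\item \textbf{Confidence-based strategies} let the predictions decide how many tokens to unmask \citep{benhamu2025,wu2025}. \citet[Theorem~1]{cai2026} studied the rule that scans positions in random order until their entropies sum past a threshold. With an optimal predictor, they obtained KL error $\veps$ with an iteration count $T$ obeying
\begin{equation}\label{eq:caili}
\bE[T]\le 4\Big(\frac{H(X_0)}{\veps}+1\Big)(\log_2L+1)+1 .
\end{equation}
They left open the question of lower bounds and the effect of training error.
\end{itemize}
Both bounds grow like $1/\veps$. In particular, \eqref{eq:caili} shows no gain over sequential decoding once $\veps\le H(X_0)(\log L)/L$. This raises the question we study:
\begin{center}
\emph{Does confidence-based decoding have to give up any accuracy in order to be fast?}
\end{center}

\subsection{Our contributions}

We show that it does not. We keep the random order and the single forward pass per iteration of \citet{cai2026}, but we randomize the threshold and change how token values are chosen.

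\begin{itemize}
\item \emph{Exact sampling} (Theorem~\ref{thm:main}). With an optimal predictor, the output follows the data distribution exactly, and
\[
\bE[T]\le 4H(X_0)+2\log L+1 .
\]
Moreover, with high probability $T$ is at most a constant times the sum of $\log L$ and the negative log-likelihood of the generated sequence.

\item \emph{Matching lower bounds} (Theorem~\ref{thm:lower}). Over distributions of entropy at most $h$, the minimax expected iteration count of exact decoders that never remask is, up to absolute constants,
\begin{equation}\label{eq:rate}
\rate(h,L)\defn\min\Big\{L,\ 1+h+\frac{\log L}{\log(2+h^{-1}\log L)}\Big\},\qquad \rate(0,L)\defn1 .
\end{equation}
Our strategy attains it without knowing $h$. We also show that a nearly linear dependence on $1/\veps$ is unavoidable when the selected tokens are drawn independently from their marginals. Thus a sharper analysis of the entropy sum-based strategy could not have given our bound.

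\item \emph{Learned predictors} (Theorem~\ref{thm:robust}). If the predictor has excess training loss $\etr$, a variant of the strategy has total variation error $O(\sqrt{\etr})$. Outside a failure event of that probability, it uses $O(H(X_0)+\etr+\log L)$ iterations in expectation.
\end{itemize}

\subsection{Other related work}

\paragraph{Convergence theory and lower bounds.}
Further guarantees for uniform strategies, in terms of various measures of dependence, appear in \citet{li2025,lavenant2025,dmitriev2026,wainwright2026}. \citet{fu2025} bounded the number of rounds from below by the negative log-likelihood of the output, for decoders assumed to obey a confidence constraint. Our Lemma~\ref{lem:frechet} shows that exactness forces a constraint of this kind. \citet{wen2026} proved lower bounds for deterministic rules that know the target and sample each batch independently. Our lower bounds concern randomized decoders that see the target only through the predictor.

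\paragraph{Exact decoding by verification.}
Speculative decoding \citep{leviathan2023} removes the bias of a draft by evaluating the model at all of its prefixes in parallel. \citet{anari2024} and \citet{anari2026} sample any distribution from its conditional marginals in $\wt O(L^{2/3})$ and $\wt O(\sqrt L)$ parallel rounds, respectively, with many queries per round. \citet{lishen2026} analyzed the number of verification stages in DLMs. These methods reduce the number of sequential stages by evaluating many inputs at once. Our bounds count every input on which the predictor is evaluated.

\paragraph{Union bounds and thinning.}
Two of our ingredients are known. First, union (or Fr\'echet) bounds on the marginals have been used to certify that \emph{greedy} parallel decoding is safe \citep{wu2025,kasa2026}; \citet[Proposition~3.9(b)]{lishen2026} similarly control the conditionals along the greedy path. Second, proposing events at a dominating rate and accepting some of them is the thinning method of \citet{lewis1979}, with a discrete version due to \citet{shanthikumar1985}. The related uniformization method was applied to discrete diffusion by \citet{chenying2024}. To our knowledge, the use of a union bound as the dominating rate of an exact decoder is new, as is the potential argument that bounds its cost.

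\subsection{Notation}

Throughout, $L\ge2$, $[L]\defn\{1,\dots,L\}$, the vocabulary $\bX$ is finite, and $\mask$ is the mask. Superscripts index positions. Logarithms are natural unless a base is shown, and $x_+\defn\max\{x,0\}$. We write $H$, $\KL$ and $\TV$ for entropy, KL divergence and total variation distance. The notation $\wt O$ hides logarithmic factors.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Forward (masking) process.}
Let $X_0\sim p$ take values in $\bX^L$. The forward process hides the coordinates of $X_0$ in a uniformly random order. For a partially masked sequence $y$ and a position $i$ masked in $y$, let $p^i(\cdot\mid y)$ be the law of $X_0^i$ given that $X_0$ agrees with $y$ on the unmasked positions. If this event has probability zero, we take $p^i(\cdot\mid y)$ to be uniform.

\paragraph{Mask predictor training.}
A mask predictor $p_\theta$ maps $y$, in one forward pass, to distributions $p^i_\theta(\cdot\mid y)$ for all masked $i$. It is \emph{optimal} if $p^i_\theta=p^i$ for all $i$. For a permutation $\pi$ of $[L]$, let
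\[
p_{\theta,\pi}(x)\defn\prod_{k=1}^Lp_\theta^{\pi_k}\big(x^{\pi_k}\mid x^{\pi_1},\dots,x^{\pi_{k-1}}\big),
\]
where unlisted positions are masked. This is the output law of decoding one token at a time in the order $\pi$. The standard masked diffusion loss equals $\bE[-\log p_{\theta,\Pi}(X_0)]$, with $\Pi$ uniform and independent of $X_0$ \citep{ou2024}. Its excess over the minimum is
\begin{equation}\label{eq:train}
\etr\defn\bE\big[-\log p_{\theta,\Pi}(X_0)\big]-H(X_0)=\bE_\Pi\big[\KL(p\,\|\,p_{\theta,\Pi})\big].
\end{equation}

\paragraph{Reverse (unmasking) process.}
An \emph{unmasking decoder} starts from $Y_0=(\mask,\dots,\mask)$. In iteration $t$ it receives the predictions at $Y_{t-1}$. Using these, all earlier predictions, and private randomness, it writes tokens at a nonempty set $\cD_t$ of masked positions to obtain $Y_t$. Written tokens are never changed, and the decoder has no other access to $p$. It stops at the first iteration $T$ that leaves no mask. Hence $T\le L$, and $T$ is the number of forward passes.

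The decoder is \emph{factorized} if it first chooses $\cD_t$ and then draws the tokens independently from $p^i_\theta(\cdot\mid Y_{t-1})$, $i\in\cD_t$. Uniform strategies and both strategies of \citet{cai2026} are factorized. The decoder is \emph{exact} if, for every distribution $p$ on $\bX^L$, it outputs $Y_T\sim p$ when given the optimal predictor of $p$.

\section{Main results}

We first describe the strategy and its guarantee. We then turn to lower bounds and to training error.

\subsection{Random threshold-based decoding strategy}

\begin{algorithm}[t]
\caption{Random threshold-based decoding strategy}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Mask predictor $p_\theta$; constants $\kappa\ge1$ and $\gamma\in[0,1/16]$ (default: $\kappa=1$, $\gamma=0$)
\State $k\gets0$, $t\gets0$, $Y_0\gets(\mask,\dots,\mask)$, $b\gets1$, $\beta\gets1$, $m\gets$ any fixed token
\State Let $\Pi$ be a uniformly random permutation of $[L]$
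\While{$k<L$}
  \State $t\gets t+1$, $Y_t\gets Y_{t-1}$
  \State $\mu^i\gets p^i_\theta(\cdot\mid Y_{t-1})$ for all masked $i$ \Comment{One forward pass}
  \State $m^i\gets\argmax_v\mu^i(v)$ and $d^i\gets\kappa\,(1-\mu^i(m^i))+\gamma\beta$ for all masked $i$
  \State $k\gets k+1$; sample $Y_t^{\Pi_k}\sim\Corr(\mu^{\Pi_k};m,b)$ \Comment{Opening token, see \eqref{eq:corr}}
  \State $c\gets\mu^{\Pi_k}(Y_t^{\Pi_k})$, $S\gets0$
  \State $\eta\gets c\,U_t$ with a fresh $U_t\sim\mathsf{Unif}(0,1)$ \Comment{Random threshold}
  \While{$k<L$ and $S+d^{\Pi_{k+1}}\le\eta$}
    \State $k\gets k+1$, $Y_t^{\Pi_k}\gets m^{\Pi_k}$, $S\gets S+d^{\Pi_k}$ \Comment{Write the most likely token}
  \EndWhile
  \If{$k<L$}
    \State $m\gets m^{\Pi_{k+1}}$, $b\gets\min\{1,d^{\Pi_{k+1}}/(c-S)\}$ \Comment{Saved for the correction}
    \State $\beta\gets\frac1{L-k}\sum_{j>k}\min\{1,d^{\Pi_j}/(c-S)\}$ \Comment{Needed only if $\gamma>0$}
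  \EndIf
\EndWhile
\State \textbf{Output:} $Y_T$, where $T=t$
\end{algorithmic}
\end{algorithm}

\paragraph{Decoding procedure.}
Algorithm~\ref{alg:main} states the strategy, with ties in the $\argmax$ broken by a fixed rule. The constants $\kappa$ and $\gamma$ serve only to handle training error, so we explain the default case. There $d^i$ is one minus the confidence at position $i$, which we call the \emph{doubt}.

Each iteration begins by sampling a single \emph{opening token}. If the predicted probability of that token is $c$, the iteration draws a threshold $\eta$ uniformly from $(0,c)$. It then moves along $\Pi$ and writes the most likely token at each position, for as long as the doubts sum to at most $\eta$. The first position that does not fit stays masked and opens the next iteration.

Given that the scan reached this position, it stopped there with probability $b$, and it would otherwise have written the \emph{draft} token $m$. The next iteration obtains a fresh prediction $\mu$ for the position and compensates for this preference for $m$. It samples from
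\begin{equation}\label{eq:corr}
\Corr(\mu;m,b)(v)\defn\frac{\mu(v)}{\max\{b,\,1-\mu(m)\}}\quad\text{for }v\ne m,
\end{equation}
with the remaining mass placed on $m$. For $b=1$ this is just $\mu$. Whenever $1-\mu(m)\le b$, each token $v\neq m$ is written with overall probability $b\cdot\mu(v)/b=\mu(v)$. We will see that this inequality always holds for an optimal predictor. Each token then has the right conditional law, even though that law is evaluated only at the positions where a scan stops.

\subsection{Theoretical guarantee}

Our main result is the following. It is proved in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
Let the mask predictor be optimal, and run Algorithm~\ref{alg:main} with $\kappa=1$ and $\gamma=0$. Then the following hold for every distribution $p$ on $\bX^L$.
\begin{enumerate}[label=(\alph*)]
\item The output is exact: $p_{Y_T\mid\Pi=\pi}=p$ for every permutation $\pi$.
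\item The expected number of iterations satisfies
\begin{equation}\label{eq:main}
\bE[T]\le4H(X_0)+2\log L+1\qquad\text{and}\qquad\bE[T]\le5\,\rate\big(H(X_0),L\big).
\end{equation}
\item There is an absolute constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
T\le C\Big(\log\frac1{p(Y_T)}+\log\frac L\delta\Big).
\]
\end{enumerate}
\end{theorem}

We note three consequences.
\begin{itemize}
\item \emph{Iteration complexity.} The first bound in \eqref{eq:main} is smaller than \eqref{eq:caili} for every $\veps\le\log_2L+1$, and the error is zero. The coefficient of the entropy drops by the factor $(\log_2L+1)/\veps$. Exact sampling takes $o(L)$ forward passes whenever $H(X_0)=o(L)$, whatever the vocabulary size.
\item \emph{Adaptivity to each sample.} The strategy needs neither the entropy nor a target accuracy. By part (c), likely sequences are generated quickly even if the distribution as a whole has high entropy. If $p$ is supported on $N$ sequences, then $p(Y_T)\ge\delta/N$ with probability at least $1-\delta$. Hence $T=O(\log(NL/\delta))$ with probability at least $1-2\delta$.
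\item \emph{Actual running time.} The proof of \eqref{eq:caili} averages $T$ over trajectories driven by the data. For a biased sampler this average can differ from the expected running time \citep[Remark~4]{wen2026}. The bounds above refer to the actual run.
\end{itemize}

\subsection{Lower bounds and connection to factorized strategies}

Let $\cP(h)$ be the set of distributions on $\{0,1\}^L$ with entropy at most $h$. Call a decoder \emph{$\veps$-accurate on $\cP(h)$} if $\min\{\TV(p,p_{Y_T}),\KL(p\,\|\,p_{Y_T})\}\le\veps$ for all $p\in\cP(h)$. By convexity, the criterion $\bE_\Pi[\KL(p\,\|\,p_{Y_T\mid\Pi})]\le\veps$ of \citet{cai2026} implies this one. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $h>0$. Consider any unmasking decoder, possibly depending on $h$, $L$ and $\veps$, run with the optimal predictor. Put $T^\star\defn\sup_{p\in\cP(h)}\bE[T]$.
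\begin{enumerate}[label=(\alph*)]
\item If the decoder is exact, then $T^\star\ge\rate(h,L)/11$.
\item If it is $\veps$-accurate on $\cP(h)$, then $T^\star\ge(1-5\veps)\big\lfloor\min\{h/\log2,\ L/2\}\big\rfloor$.
\item If it is factorized and $\veps$-accurate on $\cP(h)$, with $0<\veps\le1/8$, then
\[
T^\star\ge\frac38\Big\lfloor\min\Big\{\frac{h}{4\veps\log(1/\veps)},\ \frac L2\Big\}\Big\rfloor .
\]
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:main} for all $h$ and $L$. For example, at constant entropy the minimax count is $\Theta(\log L/\log\log L)$. By part (b), when $h\ge\log L$, allowing an error as large as $1/10$ saves at most a constant factor. Part (c) shows that \eqref{eq:caili} is tight up to logarithmic factors among factorized decoders, when it is below $L$, however the sets $\cD_t$ are chosen.

\begin{remark}
For fixed $\veps>0$, the bounds for uniform strategies can be smaller than \eqref{eq:main} when $\min\{\mathsf{TC},\mathsf{DTC}\}\ll H(X_0)$. No such bound is possible for exact unmasking decoders. By Lemma~\ref{lem:frechet}, each of them takes $L$ iterations on the uniform distribution on $\{0,1\}^L$, which has $\mathsf{TC}=\mathsf{DTC}=0$.
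\end{remark}

\subsection{Effect of training error}

A learned predictor may be overconfident, and its outputs need not be the conditionals of any joint law. In addition, the training loss charges one token to each number of masks, whereas a decoder may write many tokens from a single prediction. The factor $\kappa$ guards against overconfidence. The floor $\gamma\beta$ limits how many tokens are written from a context, in inverse proportion to the probability of stopping at that context. The resulting guarantee is proved in Appendix~\ref{app:robust}.

\begin{theorem}\label{thm:robust}
Let $p_\theta$ be any mask predictor with $\etr<\infty$, and run Algorithm~\ref{alg:main} with $\kappa=16$ and $\gamma=1/16$. The pair $(Y_T,T)$ can be coupled with $X_0\sim p$ so that $Y_T=X_0$ on an event $\cG$ satisfying
\[
\bP(\cG^{\mathrm c})\le\sqrt{\etr/2}+C\etr,\qquad\bE[T\ind_\cG]\le C\big(H(X_0)+\etr+\log L\big),
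\]
where $C$ is an absolute constant. In particular, $\TV(p,p_{Y_T})\le\sqrt{\etr/2}+C\etr$.
\end{theorem}

For comparison, Pinsker's inequality bounds the error of decoding in $L$ iterations, one token at a time in random order, by $\sqrt{\etr/2}$. Parallel decoding adds only a lower-order term to that bound.

\section{Analysis}\label{sec:analysis}

This section proves Theorem~\ref{thm:main}. The lemmas stated here hold for every predictor and all admissible $\kappa,\gamma$. Their proofs are in Appendix~\ref{app:lemmas}.

\subsection{Preliminary facts}\label{sec:facts}

\paragraph{Token-level representation.}
We say that position $\Pi_k$ has \emph{rank} $k$. Let $Z_k\defn Y_T^{\Pi_k}$. Let $B_k=1$ if rank $k$ opens an iteration, and $B_k=0$ otherwise. Thus $B_1=1$ and $T=\sum_kB_k$. Define
\[
\cF_k\defn\sigma(\Pi_j,Z_j,B_j:j\le k),\qquad\cM_k\defn[L]\setminus\{\Pi_1,\dots,\Pi_{k-1}\},\qquad n_k\defn L-k+1 .
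\]
For $i\in\cM_k$, let $\mu_k^i$ be the prediction at $i$ when exactly the ranks $1,\dots,k-1$ are revealed. It is defined for every $k$, although the algorithm computes it only when $B_k=1$. Let $m_k^i$ be its most likely token, and set
\[
q_k^i\defn1-\mu_k^i(m_k^i),\qquad\Phi_k\defn\sum_{i\in\cM_k}q_k^i,\qquad\mu_k\defn\mu_k^{\Pi_k},\qquad c_k\defn\mu_k(Z_k).
\]
Also let $\ell\defn\sum_{k=1}^L\log(1/c_k)=-\log p_{\theta,\Pi}(Y_T)\in[0,\infty]$.

\paragraph{Stopping probabilities.}
Set $b_1=\beta_1=1$, let $\wh m_1$ be the initial value of $m$, and write $d_k^i\defn\kappa q_k^i+\gamma\beta_k$. For $k\ge2$, let $s=s(k)\defn\max\{j<k:B_j=1\}$ and define recursively
\begin{equation}\label{eq:defs}
\begin{aligned}
\wh m_k&\defn m_s^{\Pi_k}, & R_k&\defn c_s-\sum_{j=s+1}^{k-1}d_s^{\Pi_j},\\
b_k&\defn\min\Big\{1,\frac{d_s^{\Pi_k}}{R_k}\Big\},\qquad & \beta_k&\defn\frac1{n_k}\sum_{i\in\cM_k}\min\Big\{1,\frac{d_s^i}{R_k}\Big\}.
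\end{aligned}
\end{equation}
Here $R_k$ is the value of $c-S$ when the scan reaches rank $k$. If the scan stops there, it saves $(m,b,\beta)=(\wh m_k,b_k,\beta_k)$. The variables $s(k)$, $R_k$, $\beta_k$ and $(\mu_k^i)_{i\in\cM_k}$ are $\cF_{k-1}$-measurable.

\begin{lemma}\label{lem:law}
Almost surely $R_k>0$ for all $k\ge2$. Moreover, for each $k\in[L]$:
\begin{enumerate}[label=(\roman*)]
\item Given $\cF_{k-1}$, the position $\Pi_k$ is uniform on $\cM_k$.
\item Given $\cF_{k-1}$ and $\Pi$, we have $B_k\sim\Bern(b_k)$. If $B_k=0$, then $Z_k=\wh m_k$. If $B_k=1$, then $Z_k\sim\Corr(\mu_k;\wh m_k,b_k)$.
\end{enumerate}
In particular, $\bE[B_k\mid\cF_{k-1}]=\beta_k$ and $\bE[q_k^{\Pi_k}\mid\cF_{k-1}]=\Phi_k/n_k$.
\end{lemma}

We also use the standard exponential variables $\zeta_t\defn-\log(1-U_t)$ and the estimate $\sum_{k=2}^L1/n_k\le L/2$.

\subsection{Proof of Theorem~\ref{thm:main}}

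\paragraph{Step 1: Establish exactness by a union bound.}
Fix $\Pi$. We show by induction on $k$ that $Z_k\sim\mu_k$ given $\cF_{k-1}$ and $\Pi$. Since the predictor is optimal, part (a) then follows from the chain rule.

The case $k=1$ holds because $b_1=1$. Let $k\ge2$ and $s=s(k)$. By induction, the values at ranks below $k$ have positive probability under $p$. Treat these values as fixed. Let $p'$ be $p$ conditioned on the values at ranks below $s$, and let
\[
A\defn\{x\in\bX^L:x^{\Pi_j}=Z_j\text{ for }s\le j<k\}.
\]
For $s<j<k$ we have $Z_j=m_s^{\Pi_j}$, so the union bound gives
\[
p'(A)\ge c_s-\sum_{j=s+1}^{k-1}q_s^{\Pi_j}=R_k .
\]
Therefore
\begin{equation}\label{eq:domination}
1-\mu_k(\wh m_k)=p'\big(x^{\Pi_k}\ne\wh m_k\mid A\big)\le\min\Big\{1,\frac{q_s^{\Pi_k}}{R_k}\Big\}=b_k .
\end{equation}
If $b_k=0$, then $\mu_k$ is the point mass at $\wh m_k=Z_k$. Otherwise, by Lemma~\ref{lem:law}, \eqref{eq:corr} and \eqref{eq:domination}, each $v\ne\wh m_k$ is written with probability $b_k\cdot\mu_k(v)/b_k=\mu_k(v)$. This completes the induction. It also follows that
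\begin{equation}\label{eq:ell}
\ell=\log\frac1{p(Y_T)}\qquad\text{and}\qquad\bE[\ell]=H(X_0).
\end{equation}

\paragraph{Step 2: Track the total doubt along the trajectory.}
An iteration need not reveal much entropy. Strongly dependent tokens can exhaust the threshold while having little joint uncertainty. Under a random order, however, such an iteration also resolves much of the doubt about the tokens that remain masked. To measure this, fix $a>0$ and define the $\cF_{k-1}$-measurable variables
\[
\Psi_k\defn a+\sum_{i\in\cM_k}d_k^i=a+\kappa\Phi_k+\gamma n_k\beta_k,\qquad r_k\defn\frac{R_k\Psi_k}{\Psi_{s(k)}}\quad(k\ge2).
\]

\begin{lemma}\label{lem:potential}
For every $a>0$, almost surely,
\begin{align}
\beta_k&\le\frac{\Psi_{s(k)}}{n_kR_k}\qquad(k\ge2),\label{eq:beta}\\
\sum_{k=2}^LB_k\log\frac1{r_k}&\le\ell+\sum_{t<T}\zeta_t+\log\frac{\Psi_1}a .\label{eq:telescope}
\end{align}
\end{lemma}

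Inequality \eqref{eq:telescope} limits the number of iterations with small $r_k$. The next step limits the number of the others.

\paragraph{Step 3: Average over the random order.}
We need two elementary estimates.

\begin{lemma}\label{lem:elementary}
(i) Every distribution $\mu$ on $\bX$ satisfies $1-\max_v\mu(v)\le\frac34H(\mu)$. (ii) We have $\bE[\sum_{t<T}\zeta_t]\le\bE[T-1]$.
\end{lemma}

Abbreviate $H=H(X_0)$. If $H=0$, all doubts vanish and $T=1$, so part (b) holds. Assume $H>0$ and choose $a=H/(2L)$. By Lemma~\ref{lem:law}, Lemma~\ref{lem:elementary}(i), Step~1, and the chain rule for entropy,
\begin{equation}\label{eq:phi}
\bE\sum_{k=1}^L\frac{\Phi_k}{n_k}=\bE\sum_{k=1}^Lq_k^{\Pi_k}\le\frac34\,\bE\sum_{k=1}^LH(\mu_k)=\frac34H .
\end{equation}
By \eqref{eq:beta}, $\beta_kr_k\le\Psi_k/n_k=(\Phi_k+a)/n_k$. Since $r_k$ is $\cF_{k-1}$-measurable, we obtain
\begin{equation}\label{eq:sumr}
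\bE\sum_{k=2}^LB_kr_k=\bE\sum_{k=2}^L\beta_kr_k\le\frac34H+\frac{aL}2=H .
\end{equation}
Moreover, $\Phi_1$ is deterministic and \eqref{eq:phi} gives $\Phi_1\le\frac34HL$. Thus $\Psi_1/a\le1+\frac32L^2\le L^3$. Taking expectations in \eqref{eq:telescope} and using \eqref{eq:ell} and Lemma~\ref{lem:elementary}(ii) yields
\begin{equation}\label{eq:sumlog}
\bE\sum_{k=2}^LB_k\log\frac1{r_k}\le H+\bE[T-1]+3\log L .
\end{equation}

\paragraph{Step 4: Bound the expected number of iterations.}
For $\lambda>1$ and $r>0$, the inequality $\log(\lambda r)\le\lambda r-1$ reads $1+\log\lambda\le\lambda r+\log(1/r)$. Apply it to $r_k$ and sum over the $T-1$ ranks $k\ge2$ with $B_k=1$. By \eqref{eq:sumr} and \eqref{eq:sumlog},
\[
(1+\log\lambda)\,\bE[T-1]\le\lambda H+H+\bE[T-1]+3\log L ,
\]
and hence
\[
\bE[T]\le1+\frac{(\lambda+1)H+3\log L}{\log\lambda}\qquad\text{for every }\lambda>1 .
\]
The choice $\lambda=5$ gives the first bound in \eqref{eq:main}, since $\log5>3/2$. The choice $\lambda=2+H^{-1}\log L$ gives
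\[
\bE[T]\le1+\frac{3H+4\log L}{\log(2+H^{-1}\log L)}\le1+5H+\frac{4\log L}{\log(2+H^{-1}\log L)} .
\]
Together with $T\le L$, this is the second bound. Part (b) follows.

\paragraph{Step 5: Bound the tail of the number of iterations.}
Replacing the expectations above by exponential supermartingales gives the following.

\begin{lemma}\label{lem:tail}
There is an absolute constant $C_0$ such that, for every predictor, all $\kappa\ge1$ and $\gamma\in[0,1/16]$, and all $u\ge0$,
\[
\bP\big\{T>C_0\kappa\,(\ell+\log L+u)\big\}\le3e^{-u}.
\]
\end{lemma}

Taking $u=\log(3/\delta)$ and using \eqref{eq:ell} proves part (c), and with it Theorem~\ref{thm:main}. \qed

\section{Discussion}

With an optimal predictor, confidence-based decoding can be exact at a cost of $O(H(X_0)+\log L)$ forward passes. We have determined the minimax cost of exact unmasking up to a constant factor. The factor $1/\veps$ in the earlier guarantee comes from sampling the selected tokens independently, and it disappears with a random threshold and one corrected token per iteration.

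Several questions remain. Exactness holds for every fixed order, but our iteration bound uses a random one, and it would be useful to know when orders sorted by confidence do as well. Our lower bounds do not cover samplers that remask tokens or query states other than the current one. When $h\ll\log L$, we have not determined how much of the additive term in \eqref{eq:rate} is needed by approximate decoders. Finally, Theorem~\ref{thm:robust} is stated in total variation and with unoptimized constants. A KL version and an evaluation on trained models are left for future work.

\appendix

\section{Proof of lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:law}}

The distribution $\Corr(\mu;m,b)$ is supported within the support of $\mu$. This is clear for $v\ne m$, and if $\mu(m)=0$ the distribution equals $\mu$. Hence $c>0$ in every iteration. Since $S\le\eta<c$, we get $R_k>0$. A scan stops only when $d^{\Pi_{k+1}}>\eta-S\ge0$, so the saved value $b$ is positive and \eqref{eq:corr} is well defined.

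Claim (ii) is immediate for $k=1$. For $k\ge2$, condition on $\Pi$ and $\cF_{k-1}$, and let $s=s(k)$. The threshold $\eta$ of the iteration opened at rank $s$ was drawn uniformly from $(0,c_s)$. The only further information about it is that ranks $s+1,\dots,k-1$ were accepted, that is, $\eta\ge S$ with $S=c_s-R_k$. So $\eta$ is conditionally uniform on $[S,c_s)$, an interval of length $R_k$. Now $B_k=1$ exactly when $\eta<S+d_s^{\Pi_k}$, which has probability $b_k$. The law of $Z_k$ given $B_k$ is read off from the algorithm. This proves (ii).

By (ii), the probability of any value of $(Z_j,B_j)_{j<k}$ given $\Pi=\pi$ is a product of factors that depend on $\pi$ only through $\pi_1,\dots,\pi_{k-1}$. By Bayes' rule, the rest of the permutation is uniform given $\cF_{k-1}$. This proves (i). The final two identities follow by averaging over $\Pi_k$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

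With $s=s(k)$ we have $\cM_k\subseteq\cM_s$. Thus $n_kR_k\beta_k\le\sum_{i\in\cM_k}d_s^i\le\Psi_s$, which is \eqref{eq:beta}.

Let $1=k_1<\dots<k_T$ be the opening ranks, so that $s(k_{t+1})=k_t$. Iteration $t<T$ ends with $S\le c_{k_t}U_t$, and so $R_{k_{t+1}}\ge c_{k_t}(1-U_t)$. The ratios of potentials telescope, giving
\[
\prod_{t<T}r_{k_{t+1}}=\frac{\Psi_{k_T}}{\Psi_1}\prod_{t<T}R_{k_{t+1}}\ge\frac a{\Psi_1}\prod_{t<T}c_{k_t}e^{-\zeta_t}.
\]
Since every $c_k\le1$, we have $\sum_{t<T}\log(1/c_{k_t})\le\ell$. Taking logarithms proves \eqref{eq:telescope}. \qed

\subsection{Proof of Lemma~\ref{lem:elementary}}

(i) Let $q=1-\max_v\mu(v)$. If $q\le1/2$, then $H(\mu)\ge H(\Bern(q))\ge2q\log2$ by concavity of the binary entropy. If $q\ge1/2$, then $H(\mu)\ge-\log(1-q)\ge2q\log2$, because $-\log(1-q)/q$ is increasing. Finally, $2\log2\ge4/3$.

(ii) On the event that iteration $t$ takes place, condition on $\Pi$ and on everything drawn before $U_t$. Then $t<T$ exactly when $cU_t$ is smaller than the sum of $d^i$ over the positions still masked. This event has the form $\{\zeta_t<z\}$ for a known $z\in[0,\infty]$. For finite $z$,
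\[
\bE\big[\zeta_t\ind\{\zeta_t<z\}\big]=1-e^{-z}-ze^{-z}\le\bP\{\zeta_t<z\},
\]
and for $z=\infty$ both sides equal one. Hence $\bE[\zeta_t\ind\{t<T\}]\le\bP\{t<T\}$. Summing over $t$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Take $a=1/L$, and for $k\ge2$ put $\rho_k\defn R_k(\kappa\Phi_k+a)/\Psi_{s(k)}$. This variable is $\cF_{k-1}$-measurable. By \eqref{eq:beta} we have $r_k\le\rho_k+\gamma$. Using $\gamma\le1/16$ and \eqref{eq:beta} once more,
\begin{equation}\label{eq:rho}
16r_k\le1+16\rho_k,\qquad\beta_k\rho_k\le\frac{\kappa\Phi_k+a}{n_k}.
\end{equation}
Define
\begin{gather*}
\xi_1\defn\sum_{k=2}^L\big(B_k\log(1+16\rho_k)-16\beta_k\rho_k\big),\\
\xi_2\defn\sum_{k=1}^L\Big(\frac{\Phi_k}{2n_k}-q_k^{\Pi_k}\Big),\qquad
\xi_3\defn\sum_{t=1}^T\Big(\frac{\zeta_t}2-\log2\Big).
\end{gather*}
Each satisfies $\bE[e^{\xi_j}]\le1$. For $\xi_1$, iterate the bound
\[
\bE\big[(1+16\rho_k)^{B_k}\mid\cF_{k-1}\big]=1+16\beta_k\rho_k\le e^{16\beta_k\rho_k}.
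\]
For $\xi_2$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\bE[\exp(-q_k^{\Pi_k})\mid\cF_{k-1}]\le\exp(-\Phi_k/(2n_k))$, which we also iterate. For $\xi_3$, note that $\bE[e^{\zeta_t/2}]=2$, that $T\le L$, and that $\{t\le T\}$ is decided before $U_t$ is drawn. By Markov's inequality, $\max_j\xi_j\le u$ with probability at least $1-3e^{-u}$.

Next, \eqref{eq:rho}, \eqref{eq:telescope} and $16a\sum_{k\ge2}1/n_k\le8$ give
\begin{align*}
(T-1)\log16&=\sum_{k=2}^LB_k\log(16r_k)+\sum_{k=2}^LB_k\log\frac1{r_k}\\
&\le\xi_1+16\kappa\sum_{k=1}^L\frac{\Phi_k}{n_k}+8+\ell+\sum_{t=1}^T\zeta_t+\log\frac{\Psi_1}a .
\end{align*}
Since $q_k^{\Pi_k}\le1-c_k\le\log(1/c_k)$, we have $\sum_k\Phi_k/n_k\le2\xi_2+2\ell$. Also $\sum_{t\le T}\zeta_t=2\xi_3+T\log4$ and $\Psi_1/a\le1+(\kappa+\gamma)L^2\le2\kappa L^2$. Substituting and rearranging,
\[
T\log4\le(32\kappa+1)\ell+\log(32\kappa L^2)+8+\xi_1+32\kappa\xi_2+2\xi_3 .
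\]
As $L\ge2$ and $\kappa\ge1$, the right-hand side is at most an absolute constant times $\kappa(\ell+\log L+u)$ when $\max_j\xi_j\le u$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Hidden blocks}\label{app:hidden}

Each construction draws an instance uniformly from a finite family with targets in $\cP(h)$. It suffices to bound $\bE[T]$ averaged over this draw.

In every instance, a fixed set of positions is partitioned into \emph{blocks}, and all other tokens are $0$. Different blocks are independent, any token of a block determines the others, and all tokens in blocks have one common marginal. A block is \emph{touched} once one of its positions is unmasked. Positions in untouched blocks are \emph{live}. The run \emph{fails} when its state first has probability zero under the target. After a failure, the output lies outside the support.

Let $\cH_t$ consist of the states $Y_0,\dots,Y_{t-1}$ and the full description of the blocks touched in $Y_{t-1}$. It determines whether the run has already failed or finished. If neither has happened, it also determines all predictions received in iterations $1,\dots,t$, because live positions have the common marginal and all other positions have known values. So all instances compatible with $\cH_t$ give the same probability to the observed states and the same law to the decoder's next move. By Bayes' rule, we obtain the following fact:
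\begin{quote}
$(\ast)$\quad Given $\cH_t$, in a run that has neither failed nor finished, the instance is uniform among those compatible with $\cH_t$, and it is independent of the positions and tokens written in iteration $t$.
\end{quote}
We will also use $H(\Bern(q))\le q\log(e/q)$.

\subsection{Proof of parts (b) and (c)}

An $\veps$-accurate decoder fails with probability at most $\veps$. Indeed, if its output lies outside the support of $p$ with probability $f$, then $\TV(p,p_{Y_T})\ge f$ and $\KL(p\,\|\,p_{Y_T})\ge-\log(1-f)\ge f$.

Let $n$ be the integer part appearing in the claimed bound. We may assume $n\ge1$. The blocks are the pairs of a uniformly random perfect matching of $[2n]$.
\begin{itemize}
\item For (b), each pair also receives an independent uniform label in $\{0,1\}$, which is part of its description. Its two tokens are uniform subject to their sum modulo $2$ being the label. The entropy is $n\log2\le h$.
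\item For (c), both tokens of a pair equal a single $\Bern(4\veps)$ variable. The entropy is at most $4n\veps\log(1/\veps)\le h$.
\end{itemize}
Let $N_t$ be the number of live positions in $\cD_t$. Condition on $\cH_t$ and $\cD_t$, with no earlier failure. If $N_t\ge2$, consider the first live position of $\cD_t$. By $(\ast)$, its partner is also in $\cD_t$ with probability at least $(N_t-1)/(2n)$. In that case the two written tokens are incompatible with probability $\alpha$. For (b), $\alpha=1/2$, since the label is uniform and independent of what is written. For (c), $\alpha=2\cdot4\veps(1-4\veps)\ge4\veps$, since the decoder is factorized.

Thus iteration $t$ fails with conditional probability at least $\alpha(N_t-1)/(2n)$. This bound holds trivially when $N_t\le1$. Let $\tau$ be the iteration of failure, or $T$ if there is none. A run without failure touches every pair, so it has $\sum_{t\le\tau}N_t\ge n$. Summing over $t$,
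\[
\veps\ge\bP\{\text{failure}\}\ge\frac\alpha{2n}\,\bE\sum_{t\le\tau}(N_t-1)\ge\frac\alpha{2n}\big((1-\veps)n-\bE[T]\big).
\]
Hence $\bE[T]\ge(1-\veps-2\veps/\alpha)n$. This equals $(1-5\veps)n$ in case (b), and it is at least $(1/2-\veps)n\ge3n/8$ in case (c). \qed

\subsection{Proof of part (a)}

We first show that an exact decoder can only write tokens whose joint probability is certified to be positive by the union bound. The proof uses the classical coupling that attains Fr\'echet's bound.

\begin{lemma}\label{lem:frechet}
Run an exact decoder with the optimal predictor of any distribution $p$ on $\{0,1\}^L$. Almost surely, every iteration satisfies
\[
\sum_{i\in\cD_t}\big(1-p^i(Y_t^i\mid Y_{t-1})\big)<1 .
\]
\end{lemma}

\begin{proof}
There are finitely many sequences of states. Suppose that one of them, $y_0,\dots,y_t$, has positive probability and violates the inequality at step $t$. Let $A_j$ be the set of $x\in\{0,1\}^L$ that agree with $y_j$ on its unmasked positions. Exactness implies $p(A_{t-1})>0$.

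Place half-open arcs of lengths $1-p^i(y_t^i\mid y_{t-1})$, $i\in\cD_t$, end to end around a circle of circumference one. They cover the circle. Draw a uniform point on the circle. For $i\in\cD_t$, set $x^i=1-y_t^i$ if the point lies in the $i$-th arc, and $x^i=y_t^i$ otherwise. Copy the unmasked tokens of $y_{t-1}$, and draw all remaining tokens independently from $p^i(\cdot\mid y_{t-1})$. The resulting law $\nu$ is supported on $A_{t-1}$, has the same single-token marginals as $p(\cdot\mid A_{t-1})$, and satisfies $\nu(A_t)=0$.

Define $p'(x)=p(x)$ outside $A_{t-1}$ and $p'(x)=p(A_{t-1})\nu(x)$ on $A_{t-1}$. For $j\le t-1$ we have $A_{t-1}\subseteq A_j$, and therefore
\[
p'(A_j\cap\{x^i=v\})=p(A_j\cap\{x^i=v\})\qquad\text{for all }i\text{ and }v .
\]
So the optimal predictors of $p$ and $p'$ agree at $y_0,\dots,y_{t-1}$. The decoder thus reaches $y_t$ with positive probability under $p'$ as well. Since $p'(A_t)=0$, this contradicts exactness for $p'$.
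\end{proof}

Now put $z\defn h^{-1}\log L$, $K\defn\lceil2+2z\rceil$ and $J\defn\lfloor\log L/\log K\rfloor$. Then $3\le K\le(2+z)^2$. We claim that $T^\star\ge J/2$, and we may assume $J\ge1$.

Take $J$ blocks of sizes $K^{J-1},K^{J-2},\dots,1$. Their total size is at most $K^J\le L$. Assign the first $\sum_{j<J}K^j$ positions to these blocks uniformly at random. All tokens of a block equal a single $\Bern(1/K)$ variable. The entropy is at most
\[
J\,\frac{1+\log K}K\le\frac{2\log L}K\le h .
\]

An exact decoder almost surely never fails. Each live position in $\cD_t$ contributes at least $1/K$ to the sum in Lemma~\ref{lem:frechet}, so $\cD_t$ contains at most $K-1$ live positions. The untouched blocks other than the largest one have total size at most $1/(K-1)$ times the size of that block. By $(\ast)$, each live position of $\cD_t$ lies outside the largest untouched block with conditional probability at most $1/(K-1)$. Hence an iteration touches at most two new blocks in conditional expectation. All $J$ blocks are eventually touched, so $J\le2\bE[T]$, as claimed. Since also $T^\star\ge1$,
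\[
T^\star\ge\frac{J+1}3\ge\frac{\log L}{3\log K}\ge\frac{\log L}{6\log(2+z)} .
\]
Part (b) with $\veps=0$, together with $\max\{1,\lfloor x\rfloor\}\ge x/2$, gives $T^\star\ge\min\{h,L\}/4$. Consequently,
\[
\rate(h,L)\le1+\min\{h,L\}+\frac{\log L}{\log(2+z)}\le(1+4+6)\,T^\star ,
\]
which proves part (a). \qed

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

We compare the algorithm with a reference process whose tokens come from the data distribution, so that prediction errors are averaged as in \eqref{eq:train}. All quantities in \eqref{eq:defs}, as well as $T$, $Y_T$ and $\ell$, are functions of the \emph{record} $\omega=(\Pi_k,Z_k,B_k)_{k\le L}$. Since $\gamma>0$, all $b_k$ and $\beta_k$ are positive.

\paragraph{Step 1: Compare true and predicted marginals.}
Let $\nu_k^i$ be the true conditional marginal at the context used for $\mu_k^i$. Put
\[
\nu_k\defn\nu_k^{\Pi_k},\qquad\Delta_k^i\defn\KL(\nu_k^i\,\|\,\mu_k^i),\qquad\ol\Delta_k\defn\frac1{n_k}\sum_{i\in\cM_k}\Delta_k^i .
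\]
For distributions $\nu,\mu$ with $\Delta=\KL(\nu\,\|\,\mu)$, the standard Hellinger bound says that $\sum_v(\sqrt{\nu(v)}-\sqrt{\mu(v)})^2\le\Delta$. Since $x\le2y+2(\sqrt x-\sqrt y)^2$ for $x,y\ge0$, every $A\subseteq\bX$ satisfies
\begin{equation}\label{eq:hell}
\nu(A)\le2\mu(A)+2\Delta,\qquad\mu(A)\le2\nu(A)+2\Delta .
\end{equation}
Call $v$ \emph{regular} if $\mu(v)>0$ and $1/2\le\nu(v)/\mu(v)\le2$. Any other token has $(\sqrt{\nu(v)}-\sqrt{\mu(v)})^2\ge(1-2^{-1/2})^2\nu(v)\ge\nu(v)/12$. Hence
\begin{equation}\label{eq:irregular}
\nu\{v:v\text{ is not regular}\}\le12\Delta .
\end{equation}

\paragraph{Step 2: Construct the reference process.}
Let $Q_k(v,B)$ be the conditional law of $(Z_k,B_k)$ given in Lemma~\ref{lem:law}(ii), and let $\wt\mu_k(v)\defn Q_k(v,0)+Q_k(v,1)$. Write $f_k\defn1-\mu_k(\wh m_k)$ and $f_k^\star\defn1-\nu_k(\wh m_k)$. By \eqref{eq:corr}, $\wt\mu_k(v)=\mu_k(v)\,b_k/\max\{b_k,f_k\}$ for $v\ne\wh m_k$. Therefore
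\begin{equation}\label{eq:clip}
\sum_v\big(\mu_k(v)-\wt\mu_k(v)\big)_+=(f_k-b_k)_+ .
\end{equation}
If $v$ is regular for $(\nu_k,\mu_k)$, define
\[
\Gamma_k(B\mid v)\defn\frac{Q_k(v,B)}{\max\{\mu_k(v),\wt\mu_k(v)\}},\qquad B\in\{0,1\},
\]
and set $\Gamma_k(B\mid v)\defn0$ otherwise. Then
\begin{equation}\label{eq:gamma}
\Gamma_k(0\mid v)+\Gamma_k(1\mid v)\le1,\qquad\mu_k(v)\,\Gamma_k(B\mid v)\le Q_k(v,B).
\end{equation}

At rank $k$, the reference process draws $\Pi_k$ uniformly from $\cM_k$ and $Z_k\sim\nu_k$. It sets $B_k=B$ with probability $\Gamma_k(B\mid Z_k)$, and it \emph{dies} with the remaining probability. After dying, it continues to draw positions and tokens in the same way but no longer defines $B_k$. By \eqref{eq:gamma}, a surviving partial record has positive probability under the algorithm, so \eqref{eq:defs} is well defined along it.

In this process, $\Pi$ is uniform and the completed sequence is an independent draw from $p$. Write $\bP_\star$ and $\bE_\star$ for its probabilities and expectations. By \eqref{eq:train} and the chain rule for KL divergence,
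\begin{equation}\label{eq:ref}
\sum_k\bE_\star\big[\Delta_k^{\Pi_k}\big]=\sum_k\bE_\star\big[\ol\Delta_k\big]=\etr,\qquad\bE_\star[\ell]=H(X_0)+\etr .
\end{equation}

\paragraph{Step 3: Bound the probability of dying at one rank.}
Condition on a surviving record through rank $k-1$ and on $\Pi_k$. Regular tokens satisfy $\nu_k(v)\le2\mu_k(v)$. So, by \eqref{eq:irregular} and \eqref{eq:clip}, the probability of dying at rank $k$ is at most $12\Delta_k^{\Pi_k}+2(f_k-b_k)_+$. The last term vanishes when $b_k=1$, and $f_k\le2f_k^\star+2\Delta_k^{\Pi_k}$ by \eqref{eq:hell}. The probability is therefore at most
\begin{equation}\label{eq:die}
16\Delta_k^{\Pi_k}+2\,(2f_k^\star-b_k)_+\ind\{b_k<1\}.
\end{equation}

Suppose that $b_k<1$. Then $k\ge2$, and with $s=s(k)$ we have $\sum_{j=s+1}^kd_s^{\Pi_j}<c_s$. As $d_s^i=16q_s^i+\beta_s/16$, this implies
\begin{equation}\label{eq:window}
\sum_{j=s+1}^kq_s^{\Pi_j}<\frac{c_s}{16},\qquad k-s\le N_s\defn\min\Big\{\Big\lfloor\frac{16c_s}{\beta_s}\Big\rfloor,\ L-s\Big\}.
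\end{equation}
Say that rank $k$ \emph{overflows} if the process survives rank $k-1$, $b_k<1$, and $\sum_{j=s+1}^k\Delta_s^{\Pi_j}>c_s/16$. This event is determined by the present conditioning.

If $b_k<1$ and rank $k$ does not overflow, we repeat the union bound that led to \eqref{eq:domination}. The token $Z_s$ is regular, so $\nu_s(Z_s)\ge c_s/2$. For $s<j<k$ we have $B_j=0$, so $Z_j=m_s^{\Pi_j}$. By \eqref{eq:hell} and \eqref{eq:window}, the true probability of the values at ranks $s,\dots,k-1$, given the earlier ones, is at least
\[
\frac{c_s}2-\sum_{j=s+1}^{k-1}\big(2q_s^{\Pi_j}+2\Delta_s^{\Pi_j}\big)\ge\frac{c_s}2-\frac{c_s}8-\frac{c_s}8=\frac{c_s}4 .
\]
Using \eqref{eq:hell} again gives $f_k^\star\le8(q_s^{\Pi_k}+\Delta_s^{\Pi_k})/c_s$. On the other hand, $b_k=d_s^{\Pi_k}/R_k\ge16q_s^{\Pi_k}/c_s$. Hence
\begin{equation}\label{eq:excess}
2\,(2f_k^\star-b_k)_+\le\frac{32\,\Delta_s^{\Pi_k}}{c_s}.
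\end{equation}

\paragraph{Step 4: Average over the random order.}
Let $I_s$ be the indicator that the process survives rank $s$ and $B_s=1$. On this event put
\[
V_s\defn\frac1{c_s}\sum_{j=s+1}^{s+N_s}\Delta_s^{\Pi_j},
\]
and put $V_s\defn0$ otherwise. By \eqref{eq:window}, an overflow at a rank $k$ with $s(k)=s$ forces $16V_s>1$. So the probability of any overflow is at most $16\sum_s\bE_\star[V_s]$. For deaths at ranks that do not overflow, we sum \eqref{eq:die} and use \eqref{eq:ref}, \eqref{eq:window} and \eqref{eq:excess}. Altogether,
\[
\bP_\star\{\text{death}\}\le16\,\etr+48\sum_s\bE_\star[V_s].
\]

We have $V_L=0$. For $s<L$, given the record through rank $s$, each later position is uniform on $\cM_s\setminus\{\Pi_s\}$. So each $\Delta_s^{\Pi_j}$ with $j>s$ has conditional mean at most $n_s\ol\Delta_s/(n_s-1)\le2\ol\Delta_s$. Since $N_s/c_s\le16/\beta_s$, the conditional mean of $V_s$ on $\{I_s=1\}$ is at most $32\ol\Delta_s/\beta_s$.

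Both $\ol\Delta_s$ and $\beta_s$ are determined by the record through rank $s-1$. Given such a surviving record and $\Pi_s$, regularity and \eqref{eq:gamma} show that $I_s=1$ with probability
\[
\sum_v\nu_s(v)\,\Gamma_s(1\mid v)\le2\sum_vQ_s(v,1)=2b_s .
\]
Averaging over $\Pi_s$ turns this bound into $2\beta_s$. The factors $\beta_s$ cancel, and we obtain $\bE_\star[V_s]\le64\,\bE_\star[\ol\Delta_s]$. By \eqref{eq:ref},
\begin{equation}\label{eq:death}
\bP_\star\{\text{death}\}\le C_1\etr,\qquad C_1\defn16+48\cdot64 .
\end{equation}

\paragraph{Step 5: Couple the two processes.}
For a complete record $\omega$ with order $\pi$ and sequence $x$, let $Q(\omega)$ be its probability under the algorithm. Let $P(\omega)$ be the probability that the reference process survives and produces it. When $P(\omega)>0$, put $w(\omega)\defn\prod_k\Gamma_k(B_k\mid Z_k)$; otherwise put $w(\omega)\defn0$. By \eqref{eq:gamma},
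\[
P(\omega)=\frac{p(x)\,w(\omega)}{L!},\qquad Q(\omega)\ge\frac{p_{\theta,\pi}(x)\,w(\omega)}{L!},
\]
and for fixed $(\pi,x)$ the weights $w(\omega)$ sum to at most one. Pinsker's and Jensen's inequalities then give
\[
\sum_\omega\big(P(\omega)-Q(\omega)\big)_+\le\bE_\Pi\big[\TV(p,p_{\theta,\Pi})\big]\le\sqrt{\etr/2}.
\]
Together with \eqref{eq:death}, this shows that $M\defn\min\{P,Q\}$ has total mass at least $1-\sqrt{\etr/2}-C_1\etr$.

The measure $M$ is dominated by $Q$, and its $x$-marginal is dominated by $p$. Let $\cG$ be an event whose probability is the total mass of $M$. On $\cG$, draw $\omega$ proportionally to $M$ and set $X_0=x$. Off $\cG$, draw $\omega$ and $X_0$ independently from the normalized remainders of $Q$ and $p$. This coupling has the right marginals, $Y_T=X_0$ on $\cG$, and $\bP(\cG^{\mathrm c})$ obeys the claimed bound.

\paragraph{Step 6: Bound the number of iterations.}
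Integrating Lemma~\ref{lem:tail} over $u$, with $\kappa=16$, gives
\[
\sum_\omega Q(\omega)\big(T-16C_0(\ell+\log L)\big)_+\le48C_0 .
\]
Since $M\le P$, $M\le Q$ and $\ell\ge0$, we conclude from \eqref{eq:ref} that
\[
\bE[T\ind_\cG]=\sum_\omega M(\omega)\,T\le16C_0\big(\bE_\star[\ell]+\log L\big)+48C_0=16C_0\big(H(X_0)+\etr+\log L+3\big).
\]
As $L\ge2$, this completes the proof of Theorem~\ref{thm:robust}. \qed

\end{document}
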